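\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{When Does the Surrogate Bridge Exist?\\
Long-Term Effects with an Unrecorded Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal surrogate index of Hung and Chen (2026) is learned from an observational sample that pools treated and untreated units without labels. Its theory assumes a completeness condition and the existence of a surrogate bridge function. We ask when these assumptions survive the pooling. For proxies of any dimension that are Gaussian within each arm, we find an explicit number $\theta$ that separates three regimes. If $\theta<0$, different solutions of the bridge equation return every real number as the treatment effect. If $0<\theta<1$, the index is unique, no surrogate bridge exists, and the minimax rate is $n^{-\theta/2+o(1)}$. If $\theta>1$, the surrogate bridge exists. Proxies that simply measure the confounder with error always fall in the middle regime, and two equally reliable ones give $n^{-1/4+o(1)}$, however reliable they are. We also show that an arbitrarily small effect of the treatment on a proxy can destroy identification.
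\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Administrative records often contain long-term outcomes but do not say who took part in a program. The surrogate index (Athey et al., 2025) links such records to a short experiment. Hung and Chen (2026), henceforth HC, extend it to unobserved confounding by means of two proxies, $W$ and $Z$. In their leading example, $W$ is a test score taken before job training and $Z$ is a survey taken after it.

\paragraph{Challenges}
Proximal methods ordinarily condition on the treatment. Here they cannot, so the bridge equations are posed under a mixture of the two arms. A function of $W$ can leave a clear trace on $Z$ in each arm while the two traces cancel in the mixture.

\paragraph{Existing Approaches}
HC identify the effect by assuming that $Z$ is complete for the confounder. For root-$n$ inference they also assume that a new weighting function, the surrogate bridge, exists. In single-arm Gaussian designs, conditions of this kind follow from a rank condition. We know of no result that says when they hold for the mixture.

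\paragraph{Research Question}
Suppose that the proxies are Gaussian and of full rank within each arm. When does the surrogate bridge exist, and how well can the effect be estimated when it does not?

\paragraph{Our Contributions}
First, we find the thresholds for uniqueness of the index and for existence of the surrogate bridge (Theorem~\ref{thm:main}). For scalar proxies they are $\theta=0$ and $\theta=1$, where
\begin{equation}\label{eq:scalar}
\theta=\frac12+\frac{\log|\Delta_Z/\Delta_W|}{2\log(1/\rho)}.
\end{equation}
Here $\rho$ is the within-arm correlation of the proxies and $\Delta_W,\Delta_Z$ are their standardized differences between arms, all given the surrogates and covariates. The share of treated units plays no role.

Second, we show that between the thresholds the minimax rate is $n^{-\theta/2+o(1)}$, and we give an estimator that attains it without knowing $\theta$ (Theorem~\ref{thm:rate}). A polynomial loss remains even if the outcome is binary and the whole latent design is known (Theorem~\ref{thm:binary}).

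Third, we show without normality that a Simpson reversal between the treatment and $Z$ breaks completeness. In a linear version of the job training example, this produces two causal models with identical data and opposite effects (Theorem~\ref{thm:simpson}).

\paragraph{Related Literature}
The closest work is HC, which builds on Miao et al.\ (2018) and Cui et al.\ (2024). Liu and Ghassami (2026) treat the same pattern of missing data with an instrument, and they too assume that a weighting function exists. Zhou and Tchetgen Tchetgen (2024) study a hidden treatment for which noisy measurements are available.

In inverse problems generally, solvability of the dual equation is necessary for regular root-$n$ estimation (Severini and Tripathi, 2012; Zhang et al., 2023). Recent work on inference for such functionals includes Bennett et al.\ (2022, 2023), Shen et al.\ (2026), and Graham and Rotnitzky (2026). Breunig and Johannes (2016) obtain slower rates from assumed decay conditions on the operator and the functional. We derive solvability and the rate from the parameters of the design, for a mixture operator that Hermite polynomials do not diagonalize. Canay et al.\ (2013) show that incomplete laws lie arbitrarily close to complete ones. Our incomplete laws fill an open set of parameters in an ordinary linear model.

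Several tools are borrowed. Stefanski (1989) showed that a logistic function of a normal mean has no unbiased estimator, which yields a special case of our nonexistence result. The reduction of minimax risk to a modulus of continuity follows Donoho (1994). We use the transform of Bargmann (1961). The norm identity in Lemma~\ref{lem:angle} is the $q$-normality relation of \^Ota (2002), for weighted translations of the type studied by Hai (2018).

\paragraph{Organization of the Paper}
Section~\ref{sec:setup} fixes the design and Section~\ref{sec:index} reviews the index. Section~\ref{sec:id} treats existence and identification, and Section~\ref{sec:est} treats estimation. Section~\ref{sec:num} works through an example and Section~\ref{sec:conc} discusses what remains open. Proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

Let $A\in\{0,1\}$ be the treatment, $Y$ the long-term outcome and $U$ the unobserved confounder. Collect the surrogates $S$ and covariates $X$ in $V=(S,X)$. The experimental sample (E) records $(A,W,V)$. The observational sample (O) has $n$ independent records of $(Y,W,Z,V)$. The estimand is $\tau_0=\E[Y(1)-Y(0)\mid \mathrm{E}]$.

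Unless marked otherwise, expectations and the $L_2$ norm $\|\cdot\|$ refer to O. We write $|\cdot|$ for the Euclidean norm, $x\cdot y=\sum_jx_jy_j$, and $\phi$ for the standard normal density on $\R^k$. Put
\[
p_a(v)=P(A=a\mid V=v,\mathrm{O}),\qquad
\lambda_a(v)=\frac{f(s\mid A=a,x,\mathrm{E})\,f(x\mid\mathrm{E})}{f(s,x\mid\mathrm{O})}.
\]
By the \emph{design} we mean the law of $(A,W,Z,V)$ in O together with that of $(A,W,V)$ in E.

\begin{assumption}[Gaussian Proxies]\label{as:gauss}
The proxies take values in $\R^k$, and
\[
\begin{pmatrix}W\\Z\end{pmatrix}\Bigm| A=a,V,\mathrm{O}\ \sim\
\cN\!\left(a\begin{pmatrix}\Delta_W\\ \Delta_Z\end{pmatrix},
\begin{pmatrix}I&C\\C&I\end{pmatrix}\right),
\qquad
W\mid A=a,V,\mathrm{E}\ \sim\ \cN(\nu_a,I),
\]
where $C=\operatorname{diag}(\rho_1,\dots,\rho_k)$ and $0<\rho_j<1$. Overlap holds: $0<p_a(V)<1$, $\E\lambda_a=1$ and $\|\lambda_a\|<\infty$.
\end{assumption}

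The standardized form is a normalization. We may subtract a function of $V$ from either proxy and multiply it by an invertible matrix, after which the $\rho_j$ are the canonical correlations. The law of $V$ is unrestricted apart from overlap, and treatment in O need not be randomized.

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
$\Delta_W\ne0$, and $\nu_1-\nu_0$ is not an even integer multiple of $\Delta_W$.
\end{assumption}

The first condition says that the arms differ in $W$ given $V$, as one expects when $S$ is a collider between $A$ and $U$. The second then holds whenever the samples share a population, since in that case $\nu_a=a\Delta_W$.

\section{The Proximal Surrogate Index and the Missing Label}\label{sec:index}

\subsection{Identification via Bridge Functions}

We call Assumptions 2--6 of HC the \emph{causal assumptions}. They require that $A$ affect $Y$ only through $S$, that $(U,X)$ account for all confounding, and that $A$ be randomized in E. They further require $Z\ind Y\mid(U,V)$ and $W\ind(A,S,Z)\mid(U,X)$. Finally, the samples must overlap and share the laws of $Y\mid(U,V)$ and $W\mid(U,X)$. An effect of $A$ on $Z$ is allowed.

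We say that $Z$ is \emph{complete} if $\E[g(U,V)\mid Z,V]=0$ implies $g=0$ for square-integrable $g$. This is HC's Assumption 8, in the form their proof uses.

Let $Th=\E[h(W,V)\mid Z,V]$, with adjoint $T^*q=\E[q(Z,V)\mid W,V]$. The outcome bridge $h$ and the surrogate bridges $q_0,q_1$ are square-integrable solutions of
\begin{gather}
Th=\E[Y\mid Z,V],\label{eq:ob}\\
T^*q_a=r_a,\qquad r_a(w,v)\equiv\frac{\lambda_a(v)\,\phi(w-\nu_a)}{p_0(v)\phi(w)+p_1(v)\phi(w-\Delta_W)}.\label{eq:sb}
\end{gather}
We have $r_a\in L_2$ because $\max_ap_a(v)\ge1/2$. Put $r=r_1-r_0$ and $\tau(h)=\E[rh]$, which is the experimental effect of $A$ on the index $h(W,V)$. HC's Theorem 1 states that, under the causal assumptions and completeness, $\tau_0=\tau(h)$ for any solution of \eqref{eq:ob}.

\subsection{Limitations and Motivation}

If $A$ were recorded, a surrogate bridge would always exist. Take
\begin{equation}\label{eq:labelled}
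q_a(Z,V,A)=\lambda_a(V)\exp\{y\cdot(Z-A\Delta_Z)-|y|^2/2\},\qquad y=C^{-1}(\nu_a-A\Delta_W).
\end{equation}
In each arm this tilt moves the mean of $W$ to $\nu_a$, so $\E[q_a\mid W,V]=r_a$. Any failure of \eqref{eq:sb} is therefore caused by the missing label. The following model is our running example.

\begin{example}[Job Training]\label{ex}
Both samples come from one population, with no covariates, $A\sim\text{Bernoulli}(p)$, and
\[
S=\beta A+\gamma U+\epsilon_S,\qquad W=U+\sigma_W\epsilon_W,\qquad Z=U+\kappa A+\sigma_Z\epsilon_Z .
\]
Here $U$ and the errors are standard normal, independent of each other and of $A$. We take $0<p<1$ and $\beta,\gamma,\sigma_W,\sigma_Z>0$.

Given $(A,S)$, ability $U$ has variance $\Sigma_0=(1+\gamma^2)^{-1}$. At equal short-term earnings $S$, the mean ability of trainees is lower by $\beta\gamma\Sigma_0$. Define the reliabilities, and the ratio of the imbalance in $Z$ to the imbalance in $U$, by
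\[
R_W=\frac{\Sigma_0}{\Sigma_0+\sigma_W^2},\qquad
R_Z=\frac{\Sigma_0}{\Sigma_0+\sigma_Z^2},\qquad
\psi=1-\frac{\kappa}{\beta\gamma\Sigma_0}.
\]
After standardization Assumptions~\ref{as:gauss} and \ref{as:nondeg} hold, with $\rho^2=R_WR_Z$ and $\Delta_Z/\Delta_W=\psi\sqrt{R_Z/R_W}$.
\end{example}

\section{Existence and Identification}\label{sec:id}

\subsection{Existence of the Surrogate Bridge Function}

\begin{definition}[Bridge Exponent]
For $t\in\R$ let
\[
\Gamma(t)=|C^{t-1}\Delta_Z|^2-|C^{-t}\Delta_W|^2 .
\]
This function is strictly decreasing. The \emph{bridge exponent} $\theta$ is its unique zero, with $\theta=-\infty$ if $\Delta_Z=0$.
\end{definition}

For $k=1$ this is \eqref{eq:scalar}. To measure how far a small violation of \eqref{eq:ob} can move the effect, define
\[
\omega(\eta)=\sup\{|\tau(h)|:\ \|h\|\le1,\ \|Th\|\le\eta\}.
\]

\begin{theorem}[Three Regimes]\label{thm:main}
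Let Assumptions~\ref{as:gauss} and \ref{as:nondeg} hold.
\begin{enumerate}
\item $T$ is injective if and only if $\theta\ge0$. If $\theta<0$ and \eqref{eq:ob} is solvable, then $\tau(h)$ takes every real value as $h$ ranges over its solutions.
\item If $\theta>1$, both surrogate bridges exist. If $\theta<1$, neither exists, and $T^*q=r$ has no square-integrable solution either.
\item If $\theta\ge0$, then $\omega(\eta)=\eta^{\min(\theta,1)+o(1)}$ as $\eta\to0$. If $\theta>1$, then $\omega(\eta)\asymp\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:main}.\end{proof}

The proof compares the contributions of the two arms to $Th$ in a family of norms that weaken as $t$ grows. When $\Gamma(t)>0$, the cosine of the angle between the contributions is at most $e^{-\Gamma(t)/2}$ in absolute value, so they cannot cancel. When $\Gamma(t)<0$, they can cancel exactly. The bound on $\|h\|$ corresponds to $t=0$ and the data to $t=1$, so what matters is where $\theta$ lies relative to these two points.

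\begin{corollary}[Classical Proxies]\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $U\mid A,V\sim\cN(\mu(V)+A\delta,I_k)$ in O. Suppose that, up to functions of $V$, each proxy is an invertible linear map of $U$ plus nondegenerate normal noise, the two noises being independent of each other and of $(A,U,V)$. Then $0<\theta<1$. If the proxies have the same loadings and noise covariance, then $\theta=1/2$.
\end{corollary}
\begin{proof}See Section~\ref{pf:cor}.\end{proof}

\begin{remark}[Connection to HC]
HC's theorems on asymptotic normality and efficiency presuppose the surrogate bridges. They therefore cover no design in Corollary~\ref{cor}. In Example~\ref{ex},
\begin{equation}\label{eq:ex}
\theta=\frac{\log(|\psi|/R_W)}{\log\{1/(R_WR_Z)\}},
\end{equation}
so $\theta>1$ exactly when $|\psi|>1/R_Z$. The treatment must move $Z$ by a sufficient amount. At $\kappa=0$, a surrogate bridge would be an unbiased estimator of $P(A=1\mid U,S)/p$, which is the situation of Stefanski (1989).
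\end{remark}

\begin{remark}[A Noisy Label Suffices]\label{rem:label}
Suppose that O also records a bounded $Z_0$ with $\E[Z_0\mid A,W,Z,V]=A$, such as a rescaled self-report with known error rates. With $q_a$ from \eqref{eq:labelled}, the function $Z_0\,q_a(Z,V,1)+(1-Z_0)\,q_a(Z,V,0)$ is then a surrogate bridge for the proxy $(Z,Z_0)$, whatever the value of $\theta$.
\end{remark}

\subsection{Completeness under a Simpson Reversal}

The treatment may raise $Z$ for every unit and still be negatively associated with $Z$ given $S$, because conditioning on $S$ selects treated units of lower ability. The next result shows that this breaks completeness. Its first part does not use Assumption~\ref{as:gauss}.

\begin{theorem}[Failure of Completeness]\label{thm:simpson}
\begin{enumerate}
\item[]
\item Let $U$ be scalar and $Z^*=U+\kappa A$ with $\kappa>0$, and suppose that $Z\ind(A,U)\mid(Z^*,V)$ in O. Let $o(t,V)\in(0,\infty)$ be the odds of $A=1$ given $Z^*=t$ and $V$. Suppose that, for some measurable $c(V)$, we have $o\ge1$ for $t<c(V)$ and $o\le1$ for $t\ge c(V)$. Then $\E[g(U,V)\mid Z,V]=0$ for a bounded $g$ that vanishes nowhere.
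\item In Example~\ref{ex}, $Z$ is complete if and only if $|\psi|\ge1$.
\item In Example~\ref{ex}, let $0<\kappa<\beta\gamma\Sigma_0(1-R_W)$. There are two models for a binary $Y$ that satisfy the causal assumptions, admit an outcome bridge, and give the same law of the observed data, but whose effects $\tau_0$ are nonzero and of opposite sign.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:simpson}.\end{proof}

In Part 3 we have $\theta>0$ by \eqref{eq:ex}. The index is thus unique, yet it reports the wrong effect.

\section{Estimation}\label{sec:est}

\subsection{Regularized Weighting Estimators}

HC study efficiency in the model that restricts the observed data only through \eqref{eq:ob}. We use a bounded version of that model. Fix $B\ge1$ and a sequence $1\le L_n=n^{o(1)}$. For a given design, let $\mathcal P_n$ consist of the laws of $Y$ given $(W,Z,V)$ such that \eqref{eq:ob} has a solution with $\|h\|\le B$ and
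\[
\|(\sigma-L_n)_+\|\le n^{-1/2},\qquad \sigma^2\equiv\E[Y^2\mid Z,V].
\]
With $L_n\asymp\log n$, the displayed condition holds for large $n$ if $Y$ is bounded, or if $Y$ is linear with normal error in Example~\ref{ex}.

\begin{definition}[Regularized Surrogate Bridge]\label{def:est}
For a known design, let $q_n$ minimize
\[
J(q)^2=\|T^*q-r\|^2+\|q\|^2/n,
\]
and put $\hat\tau=n^{-1}\sum_{i}q_n(Z_i,V_i)Y_i$.

For an estimated design, work in the original coordinates and let
\[
\mathcal W=\{(w,v):|w|\le\log^2n,\ |v|\le\log n\},\qquad
\mathcal Z=\{(z,v):|z|\le\log^2n,\ |v|\le\log n\}.
\]
For a design $Q$ and a function $q$ supported on $\mathcal Z$, put
\[
J_Q(q)^2=\sup_h|\E_Q[qh]-\tau_Q(h)|^2+\|q\|_Q^2/n,
\]
where $h$ ranges over functions supported on $\mathcal W$ with $\|h\|_Q\le1$. Given a fitted design $\hat P$, let $\hat q$ minimize $J_{\hat P}$, and put $\hat\tau_{\mathrm{PI}}=n^{-1}\sum_i\hat q(Z_i,V_i)Y_i$.
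\end{definition}

Neither estimator uses $\theta$, $B$ or $L_n$.

\subsection{Asymptotic Properties}

\begin{theorem}[Minimax Rate]\label{thm:rate}
Let Assumptions~\ref{as:gauss} and \ref{as:nondeg} hold with $\theta>0$, and put $\omega_n=\omega(n^{-1/2})=n^{-\min(\theta,1)/2+o(1)}$.
\begin{enumerate}
\item If the design is known, then, with the infimum taken over all estimators,
\[
\frac{\omega_n}{4}\le\inf_{\tilde\tau}\sup_{\mathcal P_n}\E|\tilde\tau-\tau(h)|
\le\sup_{\mathcal P_n}\E|\hat\tau-\tau(h)|\le(B+2L_n+4)\,\omega_n .
\]
\item Suppose also that $V=S$ and that the proxies and $S$ are jointly normal in each arm of each sample, with a common nonsingular covariance matrix. Let $\hat P$ use parameter estimates with error $O_P(n^{-1/2})$, up to relabeling of the arms in O, computed from separate records without using $Y$. Then, uniformly over $\mathcal P_n$,
\[
\hat\tau_{\mathrm{PI}}-\tau(h)=O_P(\omega_nL_n\log^8n).
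\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:rate}.\end{proof}

The estimates in Part 2 are standard when the experiment has size of order $n$. One uses sample moments in E, and a two-component normal mixture fit on a held-out part of O (Redner and Walker, 1984).

The class $\mathcal P_n$ ignores any further restrictions that the latent variable places on the data. One might hope that these restore the root-$n$ rate. They do not.

\begin{theorem}[Lower Bound in the Causal Model]\label{thm:binary}
Consider Example~\ref{ex} with $\kappa=0$ and all of its parameters known. Put
\[
\Sigma_2=(1+\gamma^2+\sigma_W^{-2}+\sigma_Z^{-2})^{-1},\qquad
\theta'=\frac{\sigma_W^2}{\sigma_W^2+\Sigma_2}<1 .
\]
For each large $n$ there are two models for $Y\in\{-1,1\}$ that satisfy the causal assumptions and completeness and have an outcome bridge with $|h|\le1$, such that every estimator of $\tau_0$ has mean absolute error at least $n^{-\theta'/2-o(1)}$ under one of them.
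\end{theorem}
\begin{proof}See Section~\ref{pf:binary}.\end{proof}

\section{Numerical Illustration}\label{sec:num}

\paragraph{Design}
In Example~\ref{ex}, take $\beta=\gamma=1$ and $\sigma_W^2=\sigma_Z^2=1/2$. Both reliabilities equal $1/2$, and $\theta=\log_4|2-4\kappa|$.

\paragraph{Results}
Table~\ref{tab} follows from Theorems~\ref{thm:main} and \ref{thm:simpson}. At $\kappa=0$ the minimax rate is $n^{-1/4+o(1)}$, and the bound of Theorem~\ref{thm:binary} is $n^{-3/8-o(1)}$. For $0<\kappa<1/4$, the data need not determine even the sign of the effect.

\begin{table}[ht]
\centering\footnotesize
\caption{Regimes by the effect $\kappa$ of training on the proxy $Z$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Range of $\kappa$ & $\theta$ & $Z$ complete & Index unique & Surrogate bridge\\
\midrule
$\kappa<-1/2$ or $\kappa>3/2$ & $>1$ & Yes & Yes & Yes\\
$-1/2<\kappa\le0$ or $1\le\kappa<3/2$ & $[1/2,1)$ & Yes & Yes & No\\
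$0<\kappa\le1/4$ or $3/4\le\kappa<1$ & $[0,1/2)$ & No & Yes & No\\
$1/4<\kappa<3/4$ & $<0$ & No & No & No\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Discussion}
A check for weak proxies would not reveal these failures, since the correlation of $W$ and $Z$ given $S$ exceeds $0.4$ for all $0\le\kappa\le1$. Our results concern continuous proxies and a nonparametric index. They do not contradict HC's Job Corps analysis, which uses binary proxies and a linear index.

\section{Conclusion}\label{sec:conc}

An unrecorded treatment can change both what the proximal surrogate index identifies and how fast it can be learned. With Gaussian proxies, the surrogate bridge requires $Z$ to carry information about the treatment beyond what it carries about the confounder. This favors a proxy that responds strongly to the program, or even a poor record of participation.

Three questions remain open. We have not decided whether the surrogate bridge exists at $\theta=1$. The exponent in Theorem~\ref{thm:rate} is exact for the observed-data model, whereas for the full causal model we have only the lower bound of Theorem~\ref{thm:binary}. We also have no formula for the exponent beyond Gaussian proxies.

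\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. \emph{Review of Economic Studies}.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Communications on Pure and Applied Mathematics}, 14:187--214.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
\item Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. \emph{Econometric Theory}, 32:612--654.
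\item Canay, I. A., Santos, A., and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica}, 81:2535--2559.
\item Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association}, 119:1348--1359.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270.
\item Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
\item Hai, P. V. (2018). Unbounded weighted composition operators on Fock space. arXiv:1804.00414.
\item Hung, T.-C. and Chen, Y.-C. (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.
\item Liu, J. and Ghassami, A. (2026). Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715.
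\item Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.
\item \^Ota, S. (2002). Some classes of $q$-deformed operators. \emph{Journal of Operator Theory}, 48:151--186.
\item Redner, R. A. and Walker, H. F. (1984). Mixture densities, maximum likelihood and the EM algorithm. \emph{SIAM Review}, 26:195--239.
\item Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics}, 170:491--498.
\item Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A., and Bibaut, A. (2026). Nonparametric instrumental variable analysis without structural equations: Debiased inference on functionals of inverse problems with no solutions. arXiv:2604.24660.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods}, 18:4335--4358.
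\item Zhang, J., Li, W., Miao, W., and Tchetgen Tchetgen, E. (2023). Proximal causal inference without uniqueness assumptions. \emph{Statistics \& Probability Letters}, 198:109836.
\item Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference with a hidden treatment. arXiv:2405.09080.
\end{list}}

\appendix
\section{Proofs}

The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $v$, $h$, $\eta$ or $n$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We first turn $T$ into a difference operator on entire functions. We then show that its two terms cannot cancel when $\Gamma>0$, and construct exact cancellations when $\Gamma<0$.

\paragraph{Setup and Notation}
For an entire function $F(x)=\sum_\alpha f_\alpha x^\alpha$ on $\mathbb C^k$ and $t\in\R$, write $\rho^\alpha=\prod_j\rho_j^{\alpha_j}$ and
\[
\|F\|_t^2=\sum_\alpha\alpha!\,(\rho^\alpha)^{2t}|f_\alpha|^2
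=\pi^{-k}\int_{\mathbb C^k}|F(C^ty)|^2e^{-|y|^2}dy .
\]
Let $\cF_t$ be the Hilbert space on which this norm is finite. We use four facts.
\begin{enumerate}
\item[(F1)] $|F(x)|\le\|F\|_t\exp(|C^{-t}x|^2/2)$, by Cauchy--Schwarz.
\item[(F2)] $\log\|F\|_t$ is nonincreasing in $t$, and convex by H\"older's inequality.
\item[(F3)] If $s<t$ and $|F(C^sy)|\le e^{|y|^2/2+c|y|}$ for all $y$, then $\|F\|_t\le K$. This follows from the integral formula, since $\max_j\rho_j^{t-s}<1$. Together with (F1), it shows that $\cE_{u,u'}F(x)\equiv e^{u\cdot x}F(x+u')$ is bounded from $\cF_s$ to $\cF_t$ for fixed $u,u'\in\R^k$.
\item[(F4)] The transform $\cB h(x)=\int h(w)e^{x\cdot w-x\cdot x/2}\phi(w)\,dw$ sends Hermite polynomials to monomials and is unitary from complex $L_2(\phi)$ onto $\cF_0$ (Bargmann, 1961). Real $h$ correspond to real coefficients. For real $x$, $\cB h(x)$ is the mean of $h$ under $\cN(x,I)$.
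\end{enumerate}

Put $d=\Delta_W$, $b=C^{-1}\Delta_Z$, and
\[
\cL_vF(x)=p_0(v)F(x)+p_1(v)\,e^{b\cdot x}F(x+d).
\]
The substitution $x=C^ty$ carries $\cF_t$ to $\cF_0$ and replaces $(b,d)$ by $(b_t,d_t)=(C^tb,C^{-t}d)$. Note that $\Gamma(t)=|b_t|^2-|d_t|^2$.

For $h\in L_2$, the function $F_v=\cB h(\cdot,v)$ lies in $\cF_0$ for almost every $v$, and
\begin{equation}\label{eq:tauF}
\tau(h)=\E[\lambda_1(V)F_V(\nu_1)-\lambda_0(V)F_V(\nu_0)].
\end{equation}
Write $\|\cdot\|_{(v)}$ for the $L_2$ norm given $V=v$. We drop $v$ from $\cL_v$, $p_a(v)$ and $F_v$ when it is fixed.

\begin{lemma}[Comparison of Norms]\label{lem:norm}
Fix $\varepsilon>0$ and $v$, and let $F=\cB h$.
\begin{enumerate}
\item[(a)] If $\|h\|_{(v)}<\infty$, then $\|\cL F\|_\varepsilon\le K\|h\|_{(v)}$ and $\|\cL F\|_{1+\varepsilon}\le K\|Th\|_{(v)}$.
\item[(b)] If $F\in\cF_{-\varepsilon}$, then $\|h\|_{(v)}\le K\|F\|_{-\varepsilon}$ and $\|Th\|_{(v)}\le p_0^{-1/2}\|\cL F\|_1$.
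\end{enumerate}
\end{lemma}

\begin{proof}
By (F4), $\|h\|_{(v)}^2=p_0\|F\|_0^2+p_1\|F(\cdot+d)\|_0^2$ whenever the left side is finite. With (F3) this gives the first bound in (a). It gives the first bound in (b) for polynomials, and then for all of $\cF_{-\varepsilon}$ by density.

In arm $a$, tilting by $e^{y\cdot Z}$ moves the mean of $W$ to $ad+Cy$. Hence
\begin{equation}\label{eq:transform}
\E[Th\;e^{y\cdot Z-y\cdot y/2}\mid V=v]=\sum_ap_ae^{a\,y\cdot\Delta_Z}F(Cy+ad)=\cL F(Cy)
\end{equation}
for real $y$, and by analyticity for complex $y$. Cauchy--Schwarz bounds the modulus of the left side by $\|Th\|_{(v)}e^{|y|^2/2+|\Delta_Z||y|}$, so (F3) gives the second bound in (a).

Finally, let $f_Z=p_0\phi+p_1\phi(\cdot-\Delta_Z)$ and write $\cL F(C\,\cdot)=\cB g$. By \eqref{eq:transform} and uniqueness of Laplace transforms, $(Th)f_Z=g\phi$. Since $f_Z\ge p_0\phi$, we get $\int(Th)^2f_Z\le p_0^{-1}\int g^2\phi=p_0^{-1}\|\cL F\|_1^2$.
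\end{proof}

\begin{lemma}[Angle between the Arms]\label{lem:angle}
If $s<t<\theta$ and $F\in\cF_s$, then
\[
\|\cL F\|_t^2\ge(1-e^{-\Gamma(t)})\max\{p_0^2\|F\|_t^2,\ p_1^2\|\cE_{b,d}F\|_t^2\}.
\]
In particular, $|F(\nu_a)|\le K\|\cL F\|_t$ for $a=0,1$.
\end{lemma}

\begin{proof}
After the substitution $x=C^ty$ we work in $\cF_0$, with $\cE=\cE_{b_t,d_t}$ and $\cE'=\cE_{d_t,b_t}$. For real $u$ let $e_u(y)=e^{u\cdot y}$. Then $\langle e_u,e_{u'}\rangle=e^{u\cdot u'}$ and $\cE e_u=e^{u\cdot d_t}e_{u+b_t}$. Therefore
\[
\langle\cE e_u,e_{u'}\rangle=\langle e_u,\cE'e_{u'}\rangle,\qquad
\langle\cE e_u,\cE e_{u'}\rangle=e^{u\cdot u'+(u+u')\cdot(b_t+d_t)+|b_t|^2}
=e^{\Gamma(t)}\langle\cE'e_u,\cE'e_{u'}\rangle .
\]
The $e_u$ span a dense subspace of $\cF_{s-t}$, because a function orthogonal to all of them vanishes on $\R^k$. By (F3), both identities extend to that space. Thus
\[
|\langle\cE F,F\rangle|=|\langle F,\cE'F\rangle|\le e^{-\Gamma(t)/2}\|F\|_0\|\cE F\|_0 .
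\]
Expanding $\|p_0F+p_1\cE F\|_0^2$ and completing the square in either term gives the first claim.

For the second claim, apply (F1) to $F$ if $p_0\ge1/2$. Otherwise apply it to $\cE_{b,d}F$, using $F(x)=e^{-b\cdot(x-d)}\cE_{b,d}F(x-d)$.
\end{proof}

\paragraph{Upper Bounds}
Let $\theta>0$. Fix $\vartheta\in(0,1]$ with $\vartheta<\theta$, and choose $\varepsilon>0$ such that $t=\vartheta+\varepsilon<\theta$. Lemma~\ref{lem:angle}, (F2) and Lemma~\ref{lem:norm}(a) give
\[
|F_v(\nu_a)|\le K\|\cL F_v\|_t\le K\|\cL F_v\|_\varepsilon^{1-\vartheta}\|\cL F_v\|_{1+\varepsilon}^{\vartheta}
\le K\|h\|_{(v)}^{1-\vartheta}\|Th\|_{(v)}^{\vartheta}.
\]
Multiplying by $\lambda_a(v)$ and applying H\"older's inequality in $v$, we obtain
\begin{equation}\label{eq:holder}
|\E[r_ah]|\le K\|h\|^{1-\vartheta}\|Th\|^{\vartheta}.
\end{equation}
Hence $\omega(\eta)\le K\eta^\vartheta$. If $\theta>1$ we may take $\vartheta=1$. Then $Th\mapsto\E[r_ah]$ is a bounded functional on the range of $T$, and its Riesz representer solves \eqref{eq:sb}. For $\theta=0$ we need only the trivial bound $\omega(\eta)\le\|r\|$.

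\paragraph{Injectivity}
If $Th=0$, then $\cL F_v=0$ for almost every $v$ by \eqref{eq:transform}. For $\theta>0$, Lemma~\ref{lem:angle} gives $F_v=0$.

Now let $\theta=0$, so that $|b|=|d|$, and put $e=d-b$. Inverting the transform in $\cL F=0$ gives
\[
p_0h(w)\phi(w)+p_1h(w+e)\phi(w-b)=0\quad\text{a.e.}
\]
If $e=0$, this forces $h=0$. Otherwise $\chi=h\sqrt\phi$ satisfies $|\chi(w+e)|=c_v\exp\{-w\cdot(b+d)/2\}|\chi(w)|$ for some $c_v>0$. Since $e\cdot(b+d)=0$, the sequence $|\chi(w+je)|$, $j\in\mathbb Z$, is geometric. It is also square summable for almost every $w$, because $\chi\in L_2(\R^k)$. So $\chi=0$.

\paragraph{Exact Cancellation}
Fix $t>\theta$, so that $|b_t|<|d_t|$. Some multiple $M_t$ of a symmetric orthogonal matrix satisfies $M_td_t=b_t$ and has operator norm $|b_t|/|d_t|<1$. Then $M=C^{-t}M_tC^{-t}$ is symmetric and $Md=b$.

Choose $\xi\in\R^k$ with $\xi\cdot d=\pi$ and $\xi\cdot(\nu_1-\nu_0)\notin2\pi\mathbb Z$. This is clearly possible if $\nu_1-\nu_0$ is not a multiple of $d$, and it follows from Assumption~\ref{as:nondeg} if it is. Define
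\[
\Psi_v(x)=\exp\{-x\cdot Mx/2+\zeta_v\cdot x\},\qquad
\zeta_v=\Bigl(\frac{b\cdot d}{2}+\log\frac{p_0(v)}{p_1(v)}\Bigr)\frac{d}{|d|^2}+i\xi .
\]
Then $e^{b\cdot x}\Psi_v(x+d)=e^{\zeta_v\cdot d-b\cdot d/2}\Psi_v(x)=-(p_0/p_1)\Psi_v(x)$, so $\cL_v\Psi_v=0$.

Choose a set $D$ of positive probability on which $c\le p_0\le1-c$ and $\lambda_0+\lambda_1>0$. Since $M_t$ has norm below one, the integral formula gives $\sup_{v\in D}\|\Psi_v\|_t<\infty$. The number $m_v=\lambda_1(v)\Psi_v(\nu_1)-\lambda_0(v)\Psi_v(\nu_0)$ is nonzero on $D$, because $\Psi_v(\nu_1)$ and $\Psi_v(\nu_0)$ have different arguments.

For $v\in D$, let $\Phi_v$ be obtained from $(\overline{m_v}/|m_v|)\Psi_v$ by taking real parts of the Taylor coefficients. Put $\Phi_v=0$ off $D$. Since $\cL_v$ has real coefficients,
\begin{equation}\label{eq:null}
\cL_v\Phi_v=0,\qquad\sup_v\|\Phi_v\|_t\le K,\qquad
\E[\lambda_1\Phi_V(\nu_1)-\lambda_0\Phi_V(\nu_0)]=\E[1_D|m_V|]>0 .
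\end{equation}
If $\theta<0$, take $t\in(\theta,0)$. By Lemma~\ref{lem:norm}(b), the function $h(\cdot,v)=\cB^{-1}\Phi_v$ is square integrable, with $Th=0$ and $\tau(h)>0$. This completes Part 1.

\paragraph{Lower Bounds}
Let $0\le\theta<t<1$ and $0<\varepsilon<1-t$. Let $\Phi_v^\eta$ be the polynomial that keeps the Taylor terms of $\Phi_v$ with $\rho^\alpha\ge\eta$. The series formula for the norms gives
\[
\|\Phi_v^\eta\|_{-\varepsilon}\le K\eta^{-t-\varepsilon},\qquad
\|\Phi_v-\Phi_v^\eta\|_{1-\varepsilon}\le K\eta^{1-t-\varepsilon}.
\]
Since $\cL\Phi_v^\eta=-\cL(\Phi_v-\Phi_v^\eta)$, (F3) gives $\|\cL\Phi_v^\eta\|_1\le K\eta^{1-t-\varepsilon}$. By (F1), $\Phi_v^\eta(\nu_a)\to\Phi_v(\nu_a)$ uniformly in $v$ as $\eta\to0$.

Put $h_\eta(\cdot,v)=c\,\eta^{t+\varepsilon}\cB^{-1}\Phi_v^\eta$ with $c$ small. Lemma~\ref{lem:norm}(b) gives $\|h_\eta\|\le1$ and $\|Th_\eta\|\le\eta$. By \eqref{eq:tauF} and \eqref{eq:null},
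\[
\omega(\eta)\ge\tau(h_\eta)\ge c\,\eta^{t+\varepsilon}\qquad\text{for small }\eta,
\]
and $t+\varepsilon$ can be taken arbitrarily close to $\theta$. For any $\theta$ and $\eta\le1$, the choice $h=\eta r/\|r\|$ gives $\omega(\eta)\ge\eta\|r\|$, where $r\ne0$ because $\nu_1\ne\nu_0$. With \eqref{eq:holder}, this proves Part 3.

If $T^*q=r$, then $|\tau(h)|\le\|q\|\,\|Th\|$ for all $h$. For $\theta<1$ the functions constructed above violate this. The same constructions apply to $r_a$, with $m_v=\lambda_a(v)\Psi_v(\nu_a)$ and $D\subset\{\lambda_a>0\}$. This completes Part 2.

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}

Let $\Lambda_W,\Lambda_Z$ be the loadings after standardization. Their operator norms are below one, because the noise is nondegenerate. We have $\Delta_W=\Lambda_W\delta$, $\Delta_Z=\Lambda_Z\delta$ and $C=\Lambda_W\Lambda_Z^\top=\Lambda_Z\Lambda_W^\top$, with $\delta\ne0$. Hence
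\[
|C^{-1}\Delta_Z|=|\Lambda_W^{-\top}\delta|>|\delta|>|\Delta_W|,
\]
so $\Gamma(0)>0$. Exchanging the proxies gives $\Gamma(1)<0$. If the loadings and noise covariances agree, one standardization serves both proxies. Then $\Delta_W=\Delta_Z$ and $\Gamma(1/2)=0$.

\subsection{Proof of Theorem~\ref{thm:simpson}}\label{pf:simpson}

\paragraph{Part 1}
Fix $V$. Set $g=1$ on $[c(V)-\kappa,c(V))$, and extend it in both directions by
\begin{equation}\label{eq:rec}
g(t)=-o(t)\,g(t-\kappa).
\end{equation}
Each step to the right multiplies $|g|$ by $o\le1$, and each step to the left divides it by $o\ge1$. Thus $0<|g|\le1$. Moreover,
\[
\E[g(U)\mid Z^*=t,V]=\frac{g(t)+o(t)g(t-\kappa)}{1+o(t)}=0 .
\]
The conditional independence of $Z$ then gives $\E[g\mid Z,V]=0$.

\paragraph{Part 2}
Apply Part 1 of Theorem~\ref{thm:main} with $U$ in the role of $W$. This amounts to setting $R_W=1$ in \eqref{eq:ex}, and the exponent is then nonnegative exactly when $|\psi|\ge1$.

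\paragraph{Part 3}
Let $H=(W,S)$. Given $(A,H)$, the variable $Z^*=U+\kappa A$ is normal with variance $\Sigma_1=\Sigma_0(1-R_W)$. Its mean in arm 1 minus its mean in arm 0 is $\kappa-\beta\gamma\Sigma_1<0$. The odds of treatment given $Z^*=t$ and $H$ are therefore $\exp\{-c_1(t-c(H))\}$ for some $c_1>0$ and some function $c(H)$. The function
\[
\tilde g(u,H)=\exp\Bigl\{-\frac{c_1}{2\kappa}\bigl(u-c(H)+\kappa/2\bigr)^2+\frac{i\pi u}{\kappa}\Bigr\}
\]
is bounded by one and satisfies \eqref{eq:rec} for these odds. As in Part 1, $\E[\tilde g\mid Z,H]=0$.

The quantity $\E[\tilde g\mid A=1,H]$ is the integral of the exponential of a quadratic, so it is nonzero. Multiply $\tilde g$ by the function of $H$ of modulus one that makes this quantity positive, and let $g(U,W,S)$ be the real part. Then $|g|\le1$, $\E[g\mid W,Z,S]=0$ and $\E[Ag]>0$.

With $\epsilon_Y$ independent and uniform on $[-1,1]$, define two models by
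\begin{equation}\label{eq:Y}
Y(a,s)=\operatorname{sign}\{\pm g(U,W,s)-\epsilon_Y\}.
\end{equation}
The causal assumptions hold because all errors are independent and $a$ does not enter. In both models $Y$ is a fair coin independent of $(W,Z,S)$. The observed laws therefore agree, and $h=0$ solves \eqref{eq:ob}. Since $A$ is randomized and $\E g=0$, the effects are $\tau_0=\pm\E[Ag]/\{p(1-p)\}$.

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}

\paragraph{Part 1}
Take $h$ with $\|h\|\le1$ and $\|Th\|\le n^{-1/2}$. Let $Y=\pm Th/2+\epsilon$, with $\epsilon$ independent standard normal. Both laws lie in $\mathcal P_n$, since $\sigma\le1+|Th|$. The Kullback--Leibler divergence between the two samples is $n\|Th\|^2/2\le1/2$, so their total variation distance is at most $1/2$. The targets differ by $|\tau(h)|$. Every estimator thus has risk at least $|\tau(h)|/4$ under one of the two laws, which gives the lower bound.

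For the upper bound, fix $q\in L_2$. The bias of $n^{-1}\sum_iq(Z_i,V_i)Y_i$ is $\langle T^*q-r,h\rangle$, which is at most $BJ(q)$ in absolute value. The terms with $\sigma\le2L_n$ contribute a standard deviation of at most $2L_n\|q\|/\sqrt n$. On $\{\sigma>2L_n\}$ we have $\sigma\le2(\sigma-L_n)_+$. The remaining terms therefore contribute a mean absolute deviation of at most
\[
2\|q\|\,\|\sigma1_{\{\sigma>2L_n\}}\|\le4\|q\|/\sqrt n .
\]
Hence
\begin{equation}\label{eq:risk}
\E\Bigl|\frac1n\sum_iq(Z_i,V_i)Y_i-\tau(h)\Bigr|\le(B+2L_n+4)J(q).
\end{equation}
Let $g=r-T^*q_n$. The first-order condition for $q_n$ is $Tg=q_n/n$, so
\[
\tau(g)=\|g\|^2+n\|Tg\|^2=J(q_n)^2 .
\]
Thus $g/J(q_n)$ is feasible in the definition of $\omega_n$, and $J(q_n)\le\omega_n$.

\paragraph{Part 2}
We first control truncation. Suppose that $q$ or $h$ vanishes for $|s|>\log n$. Then, for large $n$,
\begin{equation}\label{eq:trunc}
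|\E[qh]-\E[q1_{\mathcal Z}\,h1_{\mathcal W}]|\le n^{-1}\|q\|\,\|h\| .
\end{equation}
To see this, condition on $A$ and on $S=s$ with $|s|\le\log n$. In centered standardized coordinates, the omitted values of $(w,z)$ lie outside the ball of radius $\log n$. Let $\phi_C$ be the joint density in these coordinates. By Cauchy--Schwarz, the omitted part is at most the product of the conditional norms of $q$ and $h$ times
\[
\Bigl(\int_{|(w,z)|>\log n}\frac{\phi_C(w,z)^2}{\phi(w)\phi(z)}\,dw\,dz\Bigr)^{1/2}\le Ke^{-c\log^2n}.
\]
The integrand is an integrable Gaussian function because the eigenvalues $1\pm\rho_j$ of the covariance are below two. Averaging over $(A,S)$ gives \eqref{eq:trunc}.

Also $\|r1_{\mathcal W^c}\|\le n^{-1}$ for large $n$, since each $r_a$ is bounded by the exponential of an affine function. With $P$ the true design, it follows that
\begin{equation}\label{eq:JJ}
J_P(q_n1_{\mathcal Z})\le KJ(q_n),\qquad
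J(q)\le K\{J_P(q)+n^{-1}\}\quad\text{for $q$ supported on }\mathcal Z .
\end{equation}

Next we control the fitted design. On the truncation region, the logarithm of each fitted normal density is within $\delta_n=O_P(n^{-1/2}\log^4n)$ of the true one. The same holds for the mixture and for its $(w,s)$ and $(z,s)$ marginals. On the event $\delta_n\le1$, norms of truncated functions under $P$ and $\hat P$ agree up to a constant factor, and
\[
|\E_{\hat P}[qh]-\E[qh]|\le K\delta_n\|q\|\,\|h\|,\qquad
|\tau_{\hat P}(h)-\tau(h)|\le K\delta_n\|h\| .
\]
With $K_n=K(1+\delta_n\sqrt n)=O_P(\log^4n)$, we get $J_P\le K_n(J_{\hat P}+n^{-1/2})$, and the same with $P$ and $\hat P$ exchanged.

Now use $J_{\hat P}(\hat q)\le J_{\hat P}(q_n1_{\mathcal Z})$, together with \eqref{eq:JJ} and $\omega_n\ge cn^{-1/2}$. This yields $J(\hat q)\le KK_n^2\omega_n$. Applying \eqref{eq:risk} conditionally on $\hat P$ completes the proof.

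\subsection{Proof of Theorem~\ref{thm:binary}}\label{pf:binary}

\paragraph{Construction}
The log-odds of treatment given $(U,W,Z,S)$ are
\[
\ell=\operatorname{logit}p+\beta(S-\gamma U)-\beta^2/2 .
\]
Let $\ell_W$ be the same expression with $W$ in place of $U$. Put $u_1=\beta^2\gamma^2\sigma_W^2$, $u_2=\beta^2\gamma^2\Sigma_2$ and $\Omega=\{\log n/(u_1+u_2)\}^{1/2}$. Define
\[
\tilde g=\int_{-\Omega}^{\Omega}e^{\pi\xi+i\xi\ell}d\xi,\qquad
\tilde h=\int_{-\Omega}^{\Omega}e^{\pi\xi+i\xi\ell_W+u_1\xi^2/2}d\xi .
\]
Then $\E[\tilde h\mid A,U,Z,S]=\tilde g$ and $|\tilde h|\le M_n\equiv2\Omega e^{\pi\Omega+u_1\Omega^2/2}=n^{\theta'/2+o(1)}$.

\paragraph{Size of the Effect}
Given $A=a$, we have $\ell\sim\cN(\mu_a,\beta^2)$ with $\mu_a=\operatorname{logit}p+(a-\frac12)\beta^2$. As $n\to\infty$,
\[
\E[\tilde g\mid A=a]\to I_a=\frac{\sqrt{2\pi}}{\beta}\exp\Bigl\{\frac{(\pi+i\mu_a)^2}{2\beta^2}\Bigr\}.
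\]
Since $I_1/I_0=-(1-p)/p$, there is a constant $z_0$ of modulus one with $z_0(I_1-I_0)>0$.

\paragraph{Size of the Observed Signal}
Let $\E_0$ denote expectation given $(A=0,W,Z,S)$, under which $\ell$ is normal with variance $u_2$. Put $j(\xi)=\E_0e^{\pi\xi+i\xi\ell}$. This function is entire, and $j(\xi-i)=-\E_0[e^{\pi\xi+i\xi\ell}e^\ell]$. By Bayes' rule,
\[
\E[\tilde g\mid W,Z,S]=\frac{\E_0[\tilde g\,(1+e^\ell)]}{\E_0[1+e^\ell]}
=\frac{\int_{-\Omega}^{\Omega}\{j(\xi)-j(\xi-i)\}\,d\xi}{\E_0[1+e^\ell]} .
\]
By Cauchy's theorem, the numerator reduces to integrals over two vertical segments of length one. On these segments, for $0\le y\le1$,
\[
|j(\pm\Omega-iy)|=e^{\pm\pi\Omega-u_2\Omega^2/2}\,\E_0e^{y\ell}\le e^{\pi\Omega-u_2\Omega^2/2}\,\E_0[1+e^\ell].
\]
Hence $|\E[\tilde g\mid W,Z,S]|\le2e^{\pi\Omega-u_2\Omega^2/2}=M_n/(\Omega\sqrt n)$.

\paragraph{Conclusion of the Proof}
Let $g=\operatorname{Re}(z_0\tilde g)/M_n$, a function of $(U,S)$ bounded by one, and define two models by \eqref{eq:Y}. They have the outcome bridges $\pm\operatorname{Re}(z_0\tilde h)/M_n$, which are bounded by one. Completeness holds by Part 2 of Theorem~\ref{thm:simpson}.

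In both models $|\E[Y\mid W,Z,S]|\le1/(\Omega\sqrt n)$, and the experimental data have the same law. The Kullback--Leibler divergence between the full samples is therefore $O(\Omega^{-2})$, which tends to zero. The effects are
\[
\tau_0=\pm\frac{|I_1-I_0|+o(1)}{M_n}=\pm n^{-\theta'/2-o(1)} .
\]
The two-point argument of Section~\ref{pf:rate} gives the result.

\end{document}
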